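\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ep}{\epsilon}
\newcommand{\DP}{\textsc{Demote-and-Propose}}

\title{The Exact Price of Stability of Matching\\ with Friendship and Unequal Reward Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the matching games of Anshelevich, Bhardwaj and Hoefer, where a player gives weight $\alpha_d$ to the rewards of players at distance $d$, and the two shares of any match differ by a factor of at most $R$. The worst-case price of stability was known for equal sharing. For unequal sharing with friendship, the best upper bound was the price of anarchy $1+Q$, where $Q=\frac{R+\alpha_1}{1+\alpha_1R}$. We find the exact value for all $R$ and all friendship parameters. On bipartite graphs it is $\frac{1+Q}{1+\gamma}$, where $\gamma=\min\{\frac{\alpha_1+\alpha_2R}{1+\alpha_1R},\frac{\alpha_1R+\alpha_2}{R+\alpha_1}\}$, and a stable matching within this factor of the optimum can be computed in polynomial time. On general graphs, among games that have a stable matching, the value is the same if $R=1$ or $\alpha_1=1$, and it is $1+Q$ in all other cases. If every player is replaced by two identical twins, then on any graph a stable matching exists and the smaller bound holds. The bipartite and general values also hold for convex contribution games in which budget may be left unspent.
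\end{abstract}

\section{Introduction}

A player who leaves one partner for another may break up two matches, her own and that of her new partner. A selfish player ignores the damage to others, and this is why stable matchings can have low welfare. A player who cares about her friends bears part of the damage herself. One therefore expects friendship to protect good matchings, and it is natural to ask how much protection it gives.

Anshelevich, Bhardwaj and Hoefer~\cite{ABH} answered this for partners who share their reward equally. Their main theorem is a tight bound of $\frac{2+2\alpha_1}{1+2\alpha_1+\alpha_2}$ on the price of stability, together with an efficient algorithm. Its proof uses the fact that a player who moves to an unmatched partner increases the total reward. With unequal shares this fact is false, since a large part of a small reward can be worth more than a small part of a large one. For unequal shares they bounded the best stable matching only by bounding the worst one, and they left a gap between the upper and lower bounds. In this paper we extend their theorem to arbitrary shares and close the gap.

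\subsection{Matching with Friendship and Reward Sharing}

\paragraph{Stable Matching}
We use the model of~\cite{ABH}. The players are the nodes of a simple graph $G=(V,E)$ with $n$ nodes and $m$ edges. An edge $e=uv$ has positive \emph{shares} $r_e^u,r_e^v$ and total reward $r_e=r_e^u+r_e^v$. In a matching $M$, the reward $\pi_u$ of node $u$ is its share of its matching edge, or $0$ if it is unmatched. Given $\vec\alpha$ with $1\ge\alpha_1\ge\alpha_2\ge\dots\ge0$, node $u$ has \emph{perceived utility}
\[
 \pi_u+\sum_{v\ne u}\alpha_{uv}\pi_v ,
\]
where $\alpha_{uv}=\alpha_d$ for nodes at distance $d$, and $\alpha_{uv}=0$ for nodes in different components. An edge $uv\notin M$ is a \emph{blocking pair} if inserting it, and deleting the edges of $M$ at $u$ and $v$, strictly raises the perceived utility of both $u$ and $v$. A matching without such an edge is \emph{stable}.

The game is \emph{$R$-bounded} if $r_e^u/r_e^v\in[1/R,R]$ for all edges $e=uv$. Equal sharing is the case $R=1$. The game has \emph{Matthew Effect sharing} if there are node values $\lambda_u>0$ with $r_e^u/r_e^v=\lambda_u/\lambda_v$ on all edges. Throughout the paper $\vec\alpha$ and $R\ge 1$ are fixed, and all games are $R$-bounded.

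\paragraph{The Price of Stability}
The welfare of $M$ is $W(M)=\sum_{e\in M}r_e$, and $M^*$ denotes a matching of maximum welfare. The \emph{price of stability} of a game is the minimum of $W(M^*)/W(M)$ over stable $M$, and the \emph{price of anarchy} is the maximum. The \emph{worst-case} price of stability of a class is the supremum over those games in the class that have a stable matching.

\subsection{Our Results}

Our bounds are expressed through
\begin{equation}\label{eq:constants}
 Q=\frac{R+\alpha_1}{1+\alpha_1R},\qquad
 \gamma=\min\left\{\frac{\alpha_1+\alpha_2R}{1+\alpha_1R},\ \frac{\alpha_1R+\alpha_2}{R+\alpha_1}\right\},\qquad
 \Lambda=\frac{1+Q}{1+\gamma}.
\end{equation}
Written out,
\[
 \Lambda=\begin{cases}
 \dfrac{(1+\alpha_1)(1+R)}{1+\alpha_1+(\alpha_1+\alpha_2)R}&\text{if }\alpha_2\le\alpha_1^2,\\[3ex]
 \dfrac{(1+\alpha_1)(1+R)(R+\alpha_1)}{(1+\alpha_1R)\bigl((1+\alpha_1)R+\alpha_1+\alpha_2\bigr)}&\text{if }\alpha_2\ge\alpha_1^2.
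 \end{cases}
\]
For $R=1$ this is the bound $\frac{2+2\alpha_1}{1+2\alpha_1+\alpha_2}$ of~\cite{ABH}. Whenever $\alpha_1>0$, it is strictly below the price of anarchy $1+Q$. We prove the following for every $\vec\alpha$ and $R$.

\begin{itemize}
\item On bipartite graphs the worst-case price of stability is exactly $\Lambda$. A stable matching that meets the bound is found by one maximum-weight matching computation and one run of deferred acceptance (Theorem~\ref{thm:bipartite}).

\item On general graphs the worst-case price of stability is exactly $\Lambda$ if $R=1$ or $\alpha_1=1$ (Theorem~\ref{thm:symmetric}, whose case $R=1$ is due to~\cite{ABH}). Otherwise it is exactly $1+Q$ (Theorem~\ref{thm:general}). So for $0<\alpha_1<1$ the value jumps at $R=1$, and the first result cannot be extended to all graphs.

\item The jump is caused by parity. If each node of an arbitrary graph is replaced by two non-adjacent twins, then a stable matching exists and the worst-case price of stability is again exactly $\Lambda$ (Theorem~\ref{thm:twins}). We make no claim about running time here.
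\end{itemize}

All of these lower bounds hold already for Matthew Effect sharing. The values in the first two items also hold for pairwise equilibria of convex contribution games, provided players need not spend their whole budget (Corollary~\ref{cor:ccg}).

\subsection{Related Work}

The closest work is~\cite{ABH}, whose results on matching were later published in~\cite{ABHJ}. Our theorem numbers refer to~\cite{ABH}. Besides the result for equal sharing (Theorem~4), it shows that the worst-case price of anarchy is $1+Q$ (Theorem~10). It also places the worst-case price of stability between $Q'=\frac{(1+\alpha_1)(1+R)}{1+\alpha_1(R+1)}$ and $1+Q$ (Theorem~11), the lower bound coming from a path with $\alpha_2=0$. To our knowledge this gap has remained open. Since $\Lambda=Q'$ for $\alpha_2=0$, both ends of the interval turn out to be exact when $\alpha_2=0$ and $Q>1$: the lower end for bipartite graphs and the upper end for general graphs. We take from~\cite{ABH} the values $q_e^u$ defined below and the idea of relaxing the blocking condition.

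Welfare guarantees for \emph{approximately} stable matchings of selfish players were given by Anshelevich, Das and Naamad~\cite{ADN} for equal shares. Fernandez Abad, Klumper and Sch\"afer~\cite{FKS} recently found the tight tradeoff for bipartite graphs with a bounded ratio of shares. They inflate the values of an optimal matching, run deferred acceptance, and charge each optimal edge to an adjacent edge of the output. Our bipartite algorithm and its charging argument have a similar outline. Inflation does not give exact stability in our model, however, because a player may leave for an unmatched partner to gain an arbitrarily small amount.

We use parallel copies of edges instead. This technique was developed for approximating maximum-cardinality stable matchings with ties; see Yokoi~\cite{Yokoi}, Cs\'aji, Kir\'aly and Yokoi~\cite{CKY}, and Cs\'aji~\cite{Csaji}. The new ingredient here is the choice of which edges to copy and where to rank the copies, both of which depend on the optimum and on the externalities.

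That an odd cycle of preferences can rule out stability goes back to Gale and Shapley~\cite{GS}, and using such a cycle to force an edge is a standard device for the roommates problem. Tan~\cite{Tan} and Aharoni and Fleiner~\cite{AF} showed that the obstruction disappears for fractional matchings. Chiappori, Galichon and Salani\'e~\cite{CGS} restore stability in roommate markets with transferable utility by cloning the players. Our result on twins uses these ideas and adds a welfare guarantee.

\section{Blocking Pairs with General Reward Sharing}

We first describe blocking pairs by one number per node. For $e=uv$ let
\[
 q_e^u=r_e^u+\alpha_1r_e^v,\qquad q_e=q_e^u+q_e^v=(1+\alpha_1)r_e .
\]
We call $q_e^u$ the \emph{value} of $e$ to $u$. For $F\subseteq E$ put $q(F)=\sum_{e\in F}q_e$. As $q(M)=(1+\alpha_1)W(M)$, welfare ratios can be computed with $q$. Let $y_u(M)$ be the value to $u$ of its edge in $M$, or $0$ if $u$ is unmatched.

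For an edge $uv\notin M$, let $\ell_{uv}(M)$ be what $u$ loses when the match of $v$ is dissolved. This is $\alpha_1r_{vz}^v+\alpha_{uz}r_{vz}^z$ if $vz\in M$, and $0$ if $v$ is unmatched. Then $uv$ is a blocking pair if and only if
\begin{equation}\label{eq:block}
 q_{uv}^u>y_u(M)+\ell_{uv}(M)\quad\text{and}\quad q_{uv}^v>y_v(M)+\ell_{vu}(M).
\end{equation}
Define
\[
 \phi(\rho)=\frac{\rho+\alpha_1}{1+\alpha_1\rho},\qquad
 \psi(\rho)=\frac{\alpha_1+\alpha_2\rho}{1+\alpha_1\rho}.
\]
For an edge $e=vz$ with $r_e^z/r_e^v=\rho$ we have
\begin{equation}\label{eq:phipsi}
 q_e^z=\phi(\rho)\,q_e^v,\qquad \alpha_1r_e^v+\alpha_2r_e^z=\psi(\rho)\,q_e^v .
\end{equation}
The function $\phi$ is nondecreasing, with $\phi(R)=Q$ and $\phi(1/\rho)=1/\phi(\rho)$. The derivative of $\psi$ has the sign of $\alpha_2-\alpha_1^2$. Hence $\gamma=\min\{\psi(R),\psi(1/R)\}$ is the minimum of $\psi$ on $[1/R,R]$.

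\begin{lemma}\label{lem:basic}
We have $\gamma\le1/Q\le1$, and for every edge $e=uv$,
\begin{equation}\label{eq:ratio}
 (1+\gamma)\,q_e^u\le q_e\le(1+Q)\,q_e^u .
\end{equation}
If $e\notin M$, then $\gamma\,y_v(M)\le\ell_{uv}(M)\le y_v(M)$.
\end{lemma}

\begin{proof}
Since $\alpha_2\le1$, we get $\gamma\le\psi(1/R)\le\phi(1/R)=1/Q\le 1$. Together with $q_e^v/q_e^u\in[1/Q,Q]$ this gives~\eqref{eq:ratio}. The last claim is trivial if $v$ is unmatched. If $vz\in M$, then $z$ is at distance $1$ or $2$ from $u$, so $\alpha_2\le\alpha_{uz}\le\alpha_1$. The lower bound now follows from~\eqref{eq:phipsi}, and the upper bound from $\alpha_1\le1$.
\end{proof}

\begin{definition}
An edge $e=uv$ is a \emph{relaxed blocking pair} for $M$ if $(y_u(M),y_v(M))$ belongs to
\[
 B_e=\{(s,t)\in\mathbb R_{\ge0}^2:\ s+\gamma t<q_e^u\ \text{ and }\ t+\gamma s<q_e^v\}.
\]
\end{definition}

No edge of $M$ is a relaxed blocking pair for $M$. By Lemma~\ref{lem:basic} every blocking pair is a relaxed blocking pair, so it suffices to exclude the latter. The set $B_e$ is \emph{downward closed} in $\mathbb R^2_{\ge0}$, and adding its two inequalities gives
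\begin{equation}\label{eq:sum}
 (1+\gamma)(s+t)<q_e\qquad\text{for all }(s,t)\in B_e .
\end{equation}

\section{Stable Matching in Bipartite Graphs}

In this section we show that the worst-case price of stability on bipartite graphs is $\Lambda$. By~\eqref{eq:ratio}, we can afford an edge that displaces one optimal edge. By~\eqref{eq:sum}, we can afford an edge that displaces two, provided it is a relaxed blocking pair for $M^*$. The other edges cannot simply be deleted, since they may start to block once an endpoint loses its optimal partner. Our algorithm keeps them, but lets each of them displace an optimal edge at only one of its ends.

\subsection{The \DP\ Algorithm}

We use the theorem of Gale and Shapley~\cite{GS} in the following form. Suppose each node of a bipartite multigraph strictly ranks its incident edges. Then there is a matching such that every edge outside it has an endpoint that is matched by an edge it ranks higher. Deferred acceptance, with proposals made along edges, finds such a matching in linear time.

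\begin{enumerate}
\item Compute $M^*$ and put $p_u=y_u(M^*)$. Call an edge \emph{weak} if it is neither in $M^*$ nor a relaxed blocking pair for $M^*$.
\item Form a multigraph $H$ on $V$. A weak edge $uv$ gets two copies, one \emph{demoted at $u$} and the other \emph{demoted at $v$}. Every other edge gets one copy, which is not demoted.
\item The \emph{score} at $u$ of a copy of $e$ is $\min\{q_e^u,p_u\}$ if the copy is demoted at $u$, and $q_e^u$ otherwise. Each node ranks its copies by decreasing score. Its edge in $M^*$, if it has one, wins all ties. Other ties are broken arbitrarily.
\item Run deferred acceptance on $H$. Output the set $M$ of edges of $G$ that have a copy in the resulting matching.
\end{enumerate}

Steps 2--4 take $O(m\log m)$ operations. We say that a node \emph{holds} the copy by which it is matched in Step~4.

\subsection{Analysis of \DP}

\begin{lemma}\label{lem:stable}
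The output $M$ has no relaxed blocking pair, and hence is stable.
\end{lemma}

\begin{proof}
Scores never exceed values, so a copy held by a node $u$ has score at most $y_u(M)$ at $u$. Suppose $e=uv$ is a relaxed blocking pair. Then $e\notin M$, $q_e^u>y_u(M)$ and $q_e^v>y_v(M)$. It is enough to find a copy of $e$ whose scores exceed $y_u(M)$ at $u$ and $y_v(M)$ at $v$. Neither endpoint would hold a copy ranked above it, contradicting Step~4.

If $e$ is not weak, its only copy will do. If $e$ is weak, then $(p_u,p_v)\notin B_e$, while $(y_u(M),y_v(M))\in B_e$. Since $B_e$ is downward closed, some endpoint, say $u$, has $y_u(M)<p_u$. The copy demoted at $u$ then has scores $\min\{q_e^u,p_u\}>y_u(M)$ and $q_e^v>y_v(M)$.
\end{proof}

\begin{lemma}\label{lem:welfare}
The output $M$ satisfies $q(M^*)\le\Lambda\,q(M)$.
\end{lemma}

\begin{proof}
Every $f\in M^*\setminus M$ has an endpoint that holds a copy ranked above $f$. Choose one such endpoint as the \emph{witness} of $f$, and let $S$ be the set of witnesses. Different edges of $M^*$ have different witnesses, so~\eqref{eq:ratio} gives
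\begin{equation}\label{eq:witness}
 q(M^*\setminus M)\le(1+Q)\sum_{u\in S}p_u .
\end{equation}
Let $u\in S$ hold a copy of $e$. Then $e\in M\setminus M^*$. This copy is not demoted at $u$, because such a copy has score at most $p_u$ and the edge of $M^*$ wins ties. So its score at $u$ is $q_e^u$, and $q_e^u\ge p_u$.

We claim that every $e=uv\in M\setminus M^*$ satisfies
\begin{equation}\label{eq:charge}
 q_e\ge(1+\gamma)\sum_{x\in\{u,v\}\cap S}p_x .
\end{equation}
This is clear if neither endpoint is a witness. If only $u$ is a witness, then $q_e\ge(1+\gamma)q_e^u\ge(1+\gamma)p_u$ by~\eqref{eq:ratio}. If both are witnesses, then the copy they hold is demoted at neither end, so $e$ is not weak. As $e\notin M^*$, this means $(p_u,p_v)\in B_e$, and~\eqref{eq:sum} applies.

Summing~\eqref{eq:charge} over $M\setminus M^*$ and using~\eqref{eq:witness}, we get $q(M^*\setminus M)\le\Lambda\,q(M\setminus M^*)$. Since $\Lambda\ge1$, adding the edges of $M\cap M^*$ finishes the proof.
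\end{proof}

\subsection{Price of Stability}

We can now prove our main theorem.

\begin{theorem}\label{thm:bipartite}
Every $R$-bounded game on a bipartite graph has a stable matching $M$ with $W(M^*)\le\Lambda\,W(M)$, and \DP\ finds one in polynomial time. For every $\vec\alpha$ and $R$ the factor $\Lambda$ is best possible, even on trees with Matthew Effect sharing.
\end{theorem}

\begin{proof}
The upper bound follows from Lemmas~\ref{lem:stable} and~\ref{lem:welfare}.

\medskip\noindent\textbf{Tightness.}
If $\alpha_2=1$, then $\Lambda=1$ and there is nothing to show. Let $\alpha_2<1$, and choose $\rho^*\in\{R,1/R\}$ with $\psi(\rho^*)=\gamma$. On $[1/R,R]$ the difference
\[
 \phi(\rho)-\psi(\rho)=\frac{(1-\alpha_2)\rho}{1+\alpha_1\rho}
\]
is bounded below by a positive constant, and $\phi$ is uniformly continuous. Moving from $R$ to $\rho^*$ in small enough steps, we therefore obtain $\rho_0=R,\rho_1,\dots,\rho_k=\rho^*$ in $[1/R,R]$ such that
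\begin{equation}\label{eq:slide}
 \phi(\rho_{i+1})>\psi(\rho_i)\qquad(0\le i<k).
\end{equation}
If $\rho^*=R$ we take $k=0$. Fix $\ep>0$ and numbers $1=\tau_0<\tau_1<\dots<\tau_k<1+\ep$.

The tree has a central edge $uv$, leaves $w_0,\dots,w_k$ attached to $u$, and leaves $z_0,\dots,z_k$ attached to $v$. Set $\lambda_u=\lambda_v=1$ and $\lambda_{w_i}=\lambda_{z_i}=\rho_i$. Choose the edge rewards so that
\[
 q^u_{uw_i}=q^v_{vz_i}=\tau_i,\qquad q^u_{uv}=q^v_{uv}=(1+\gamma)(1+\ep).
\]
Suppose that $M$ is stable and $uv\notin M$. Node $u$ is matched, as otherwise $uw_0$ blocks. If $uw_i\in M$ with $i<k$, then $uw_{i+1}$ blocks: node $u$ gains because $\tau_{i+1}>\tau_i$, and by~\eqref{eq:phipsi} and~\eqref{eq:slide} node $w_{i+1}$ gains
\[
 \tau_{i+1}\phi(\rho_{i+1})-\tau_i\psi(\rho_i)>0 .
\]
The same reasoning applies to $v$, so $M=\{uw_k,vz_k\}$. But then both right-hand sides of~\eqref{eq:block} for the edge $uv$ equal $(1+\gamma)\tau_k$, and $uv$ blocks.

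Thus $\{uv\}$ is the only stable matching. It has $q_{uv}=2(1+\gamma)(1+\ep)$, whereas $q(\{uw_0,vz_0\})=2(1+Q)$. The price of stability is at least $\Lambda/(1+\ep)$.
\end{proof}

\paragraph{Discussion}
The construction explains why the formula for $\Lambda$ changes at $\alpha_2=\alpha_1^2$. Below this threshold, a player with a given value is cheapest to lure away when she has the small share of her match. Then $k=0$, and the tree is the three-edge path used in~\cite{ABH}. Above the threshold she is cheapest to lure away when she has the large share, and the additional leaves move her step by step into that position.

For a numerical example, take $\alpha_1=\frac12$ and $\alpha_2=\frac14$. Then $\gamma=\frac12$, so $\Lambda=\frac23(1+Q)<2$ for every $R$, while the earlier bound $1+Q$ tends to $3$.

\section{Stable Matching in General Graphs}

We now allow odd cycles. The answer depends on whether the two endpoints of an edge always agree on its value, that is, on whether $Q=1$. By~\eqref{eq:constants}, this holds exactly when $R=1$ or $\alpha_1=1$.

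\subsection{Price of Stability when $Q=1$}

This case is settled by the \textsc{Best-Relaxed-Blocking-Pair} algorithm of~\cite{ABH}, run with our definition of a relaxed blocking pair. For completeness we give a condensed version of their analysis.

\begin{theorem}\label{thm:symmetric}
If $R=1$ or $\alpha_1=1$, then on every graph a stable matching $M$ with $W(M^*)\le\Lambda\,W(M)$ can be computed in polynomial time, and the factor $\Lambda$ is best possible.
\end{theorem}

\begin{proof}
Tightness follows from Theorem~\ref{thm:bipartite}. Here $\Lambda=2/(1+\gamma)$, and each edge $e$ has the same value $h_e$ to both endpoints. Start with $M^*$. While there is a relaxed blocking pair, insert one with largest $h_e$ and delete the matching edges that meet it. These have smaller value. Call the step a \emph{biswivel} if it deletes two edges, and a \emph{swivel} otherwise.

Let $D$ be the set of relaxed blocking pairs with both endpoints matched. We claim that $D$ never gains an element. Let $f$ be in $D$ just after $e$ is inserted. No node that is matched after the step has lost value, so $f$ was a relaxed blocking pair before the step. If $f$ met $e$, we would have $h_f>h_e$, contrary to the choice of $e$. So both endpoints of $f$ were already matched, and $f$ was in $D$. It follows that the values inserted by successive biswivels are nonincreasing.

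Mark an inserted edge if the step is a biswivel, or if it is a swivel that deletes a marked edge. The value of a marked edge is at least the value inserted by some past biswivel, and hence by any future one. So biswivels delete only unmarked edges. Consider, for the current matching,
\[
 \Phi=\sum_{e\text{ unmarked}}h_e+\Lambda\sum_{e\text{ marked}}h_e .
\]
Swivels increase $\Phi$. A biswivel that replaces $f,f'$ by $e$ also does, because $h_f+h_{f'}<\Lambda h_e$ by~\eqref{eq:sum}. Thus $q(M^*)\le2\Phi\le\Lambda\,q(M)$ holds at all times.

The number of marked edges in the matching never falls and rises with each biswivel, so there are at most $n/2$ biswivels. Number the edges $1,\dots,m$ in nondecreasing order of value. The sum of the numbers in the matching is at most $nm/2$. It rises with each swivel and falls by at most $m$ with each biswivel. So the process stops after $O(nm)$ steps, at a stable matching.
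\end{proof}

\subsection{Price of Stability when $Q>1$}

As soon as $Q>1$, there is a triangle that has no stable matching. However small its rewards are, it can be used to keep an important player out of her optimal match.

\begin{theorem}\label{thm:general}
If $R>1$ and $\alpha_1<1$, then the worst-case price of stability of $R$-bounded games on general graphs is exactly $1+Q$, even with Matthew Effect sharing.
\end{theorem}

\begin{proof}
The upper bound is the price of anarchy bound of~\cite[Theorem~10]{ABH}, whose argument we recall. If $M$ is stable, then by~\eqref{eq:block} and Lemma~\ref{lem:basic} every edge $e=uv$ has $\min\{q_e^u,q_e^v\}\le y_u(M)+y_v(M)$. Hence $q_e\le(1+Q)(y_u(M)+y_v(M))$, and we sum over $M^*$.

If $\alpha_1=0$, then $\gamma=0$ and the lower bound follows from Theorem~\ref{thm:bipartite}. So let $0<\alpha_1<1$.

\medskip\noindent\textbf{The triangle.}
Take nodes $t_0,t_1,t_2$ with $\lambda$-values $s^2,s,1$, where $1<s\le\sqrt R$. Let $e_i=t_it_{i+1}$ and $\theta_i=\phi(\lambda_{t_{i+1}}/\lambda_{t_i})$, with indices modulo $3$. The product $\theta=\theta_0\theta_1\theta_2=\phi(s^2)/\phi(s)^2$ is less than $1$, because
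\[
 (s+\alpha_1)^2(1+\alpha_1s^2)-(s^2+\alpha_1)(1+\alpha_1s)^2=\alpha_1(1-\alpha_1)(s-1)^3(s+1)>0 .
\]
Put $A_0=1$ and $A_{i+1}=\theta^{-1/3}\theta_iA_i$, which is consistent modulo $3$. Choose the reward of $e_i$ so that its value to $t_i$ is $A_i$. Its value to $t_{i+1}$ is then $\theta_iA_i<A_{i+1}$. As $s\to1$, all six values tend to $1$, and $\alpha_1r_{e_i}$ tends to $2\alpha_1/(1+\alpha_1)<1$. We can therefore fix $s$ so that for all $i$,
\begin{equation}\label{eq:triangle}
 q^{t_{i+1}}_{e_{i+1}}>q^{t_{i+1}}_{e_i}\quad\text{and}\quad q^{t_{i+2}}_{e_{i+1}}>\alpha_1r_{e_i}.
\end{equation}
By~\eqref{eq:block}, the edge $e_{i+1}$ blocks any matching that contains $e_i$ and leaves $t_{i+2}$ unmatched.

\medskip\noindent\textbf{The game.}
Add a path $w,u,v,z$ with $\lambda_u=\lambda_v=1$ and $\lambda_w=\lambda_z=R$. Choose its rewards so that
\[
 q^u_{uw}=q^v_{vz}=1,\qquad q^u_{uv}=q^v_{uv}=1+\ep .
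\]
Add an edge $wt_0$ that has larger value to $t_0$ than both $e_0$ and $e_2$. Finally, scale the rewards of $wt_0,e_0,e_1,e_2$ by a common factor so that $q(\{wt_0,e_0,e_1,e_2\})\le\ep$. This preserves~\eqref{eq:triangle}. All $\lambda$-values lie in $[1,R]$, so the game is $R$-bounded.

The matching $\{uv,wt_0,t_1t_2\}$ is stable, since every other edge meets one of $u,v,t_0$, and these nodes have their most valuable edges.

Now let $M$ be any stable matching. If $wt_0\notin M$, then either all three triangle nodes are unmatched, or some $e_i$ is in $M$ and $t_{i+2}$ is unmatched. In both cases a triangle edge blocks. So $wt_0\in M$. If $uv\notin M$, then $u$ is unmatched and $\ell_{uv}(M)\le y_v(M)\le1$, so $uv$ blocks. Hence $uv\in M$ and $q(M)\le2+3\ep$. Since $q(\{uw,vz\})=2(1+Q)$, letting $\ep\to0$ proves the bound.
\end{proof}

\paragraph{Discussion}
One might hope to recover the bound $\Lambda$ by forbidding cyclic preferences instead of odd cycles. This fails. Let $\alpha_1=\alpha_2=\frac14$ and $R=\frac72$, so that $Q=2$ and $\Lambda=\frac{30}{13}$. Here $\ell_{uv}(M)=q_f/5$, where $f$ is the matching edge of $v$. Take four edges with values
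\begin{align*}
 (q^u_{uv},q^v_{uv})&=(101,202),&(q^v_{vw},q^w_{vw})&=(201,285),\\
 (q^u_{uw},q^w_{uw})&=(100,200),&(q^v_{vz},q^z_{vz})&=(140,280).
\end{align*}
All ratios lie in $[1/Q,Q]$, so these values come from an $R$-bounded game. Every node ranks its edges according to the single order $uv,vw,uw,vz$. There are three maximal matchings. Of these, $\{uw,vz\}$ is blocked by $vw$, and $\{vw\}$ is blocked by $uv$, while $\{uv\}$ is stable. The price of stability is $\frac{720}{303}>\Lambda$. We do not determine the worst case for this restricted class.

\subsection{Games with Twins}

The \emph{double} of a game on $G$ has two nodes $u_1,u_2$ for each $u\in V$. For each $uv\in E$ it has the four edges $u_iv_j$, each with the shares of $uv$. Distances are measured in the new graph. The double contains $G$, so it keeps all odd cycles of $G$. Nevertheless it obeys the bipartite bound.

We use the theorem of Aharoni and Fleiner~\cite{AF}. If each vertex of a finite hypergraph strictly ranks its incident edges, then there are edge weights $\mu\ge0$, with total at most $1$ at each vertex, such that the following holds. Every edge $c$ has a vertex at which the edges ranked at least as high as $c$ have total weight exactly $1$. The theorem also covers multigraphs, as one sees by adding a private third vertex to each edge.

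\begin{theorem}\label{thm:twins}
The double of any $R$-bounded game has a stable matching. The worst-case price of stability of such doubles is exactly $\Lambda$, even with Matthew Effect sharing.
\end{theorem}

\begin{proof}
Fix an integer $K\ge1$ and build a multigraph on $V$ as follows. For each $e=uv\in E$ and all integers $i,j\ge0$ with $(\frac iKq_e^u,\frac jKq_e^v)\in B_e$, create a copy of $e$ with score $\frac{i+1}Kq_e^u$ at $u$ and score $\frac{j+1}Kq_e^v$ at $v$. The copies of $e$ have three properties.
\begin{enumerate}
\item[(a)] Scores do not exceed values, because $i,j<K$.
\item[(b)] The two scores of a copy sum to at most $(1+\frac2K)\frac{q_e}{1+\gamma}$, by~\eqref{eq:sum} and $\gamma\le1$.
\item[(c)] Each point of $B_e$ is strictly below the scores of some copy in both coordinates. To find the copy, round the point down to the grid.
\end{enumerate}
Let the nodes rank copies by decreasing score, with ties broken arbitrarily, and take $\mu$ from the theorem above. Call $u$ \emph{full} if the total weight at $u$ is $1$. If $u$ is full, let $x_u$ be the smallest score at $u$ of a copy with positive weight. Otherwise let $x_u=0$. Put $X=\sum_{u\in V}x_u$.

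Every copy has an endpoint $u$ at which its score is at most $x_u$. So by~(c),
\begin{equation}\label{eq:outside}
 (x_u,x_v)\notin B_e\qquad\text{for all }e=uv\in E .
\end{equation}
In particular $x_u+x_v\ge\min\{q_e^u,q_e^v\}\ge q_e/(1+Q)$. The optimum $M^*$ of the double therefore satisfies $q(M^*)\le2(1+Q)X$.

For each $uv\in E$, give both $u_1v_2$ and $u_2v_1$ the total weight of the copies of $uv$. This is a fractional matching in a bipartite subgraph of the double, so it is a convex combination of matchings. Let $M$ be one with a positive coefficient. It covers both twins of every full node. For each edge $u_iv_j\in M$, some copy of $uv$ has positive weight, and that copy has scores at least $x_u$ and $x_v$.

By~(a), $y_{u_i}(M)\ge x_u$ for every matched node $u_i$. The same holds for unmatched nodes, for which $x_u=0$. By~\eqref{eq:outside} and downward closure, no edge of the double is a relaxed blocking pair, so $M$ is stable. Summing~(b) over $M$ gives $2X\le(1+\frac2K)\frac{q(M)}{1+\gamma}$, and hence
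\[
 q(M^*)\le\Bigl(1+\frac2K\Bigr)\Lambda\,q(M).
\]
As $K$ is arbitrary, the price of stability is at most $\Lambda$.

\medskip\noindent\textbf{Tightness.}
We may assume $\alpha_2<1$. Double the tree from Theorem~\ref{thm:bipartite}. The result has no triangles, so gains and losses are as in the tree. Consider a twin of $u$ in a stable matching. If it is unmatched, then some twin of $w_0$ is free and blocks with it. If it is matched to a twin of $w_i$ with $i<k$, then some twin of $w_{i+1}$ is free and blocks with it. So it is matched to a twin of $v$ or of $w_k$, and the symmetric statement holds for the twins of $v$. If fewer than two central edges were used, a twin of $u$ and a twin of $v$ would be matched to twins of $w_k$ and $z_k$, and they would block. So every stable matching consists of two central edges, and the ratio is again at least $\Lambda/(1+\ep)$.
\end{proof}

\section{Convex Contribution Games}

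In a convex contribution game~\cite{AH,ABH}, each node $u$ distributes at most a budget $b_u$ over its incident edges. If $u$ and $v$ contribute $s_u(e)$ and $s_v(e)$ to $e=uv$, then $u$ receives $f_e^u(s_u(e),s_v(e))$ from this edge. The functions $f_e^u$ are nondecreasing and convex in each argument, and they vanish when either argument is $0$. Rewards add up over edges, and perceived utility and welfare are defined from rewards as before. In a \emph{pairwise equilibrium}, no player can strictly gain alone, and no two players can both strictly gain by a joint change. The \emph{corresponding matching game} has shares $r_e^u=f_e^u(b_u,b_v)$.

We use three facts from~\cite{ABH}. The two games have the same optimal welfare (Section~5.2). Every stable matching yields a pairwise equilibrium of equal welfare (Theorem~12). If the matching game is $R$-bounded, then every pairwise equilibrium is within a factor $1+Q$ of the optimum (Theorem~13).

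\begin{corollary}\label{cor:ccg}
Consider convex contribution games in which budget may be left unspent and whose corresponding matching game is $R$-bounded. On bipartite graphs, the worst-case price of stability for pairwise equilibria is $\Lambda$. On general graphs, among games with a pairwise equilibrium, it is $\Lambda$ if $R=1$ or $\alpha_1=1$, and $1+Q$ otherwise.
\end{corollary}

\begin{proof}
The upper bounds follow from the three facts and Theorems~\ref{thm:bipartite} and~\ref{thm:symmetric}. For the lower bounds, take a matching game from the proof of Theorem~\ref{thm:bipartite} or~\ref{thm:general}, give every node budget $1$, and put $f_e^u(s,t)=r_e^us^2t^2$. A pairwise equilibrium exists by the second fact. It suffices to show that each one has the welfare of a stable matching.

As a function of her own contributions, the perceived utility of $u$ is a constant plus
\[
 \sum_{e=uv}q_e^u\,s_v(e)^2\,s_u(e)^2 .
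\]
If some edge at $u$ has positive reward, then some coefficient $q_e^us_v(e)^2$ is positive, and every best response of $u$ puts her whole budget on one edge. So in an equilibrium the edges with positive reward form a matching $M$, and their endpoints contribute fully to them. If $uv$ were a blocking pair for $M$, then $u$ and $v$ would both gain by moving their budgets to $uv$. Hence $M$ is stable.
\end{proof}

\end{document}
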